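\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bla}{\bar{\mathbf{a}}}
\newcommand{\Alarm}{\textup{\textsc{Alarm}}}
\newcommand{\Test}{\textup{\textsc{Test}}}
\newcommand{\Search}{\textup{\textsc{Search}}}

\title{\textsc{Trial and Error Learning with Bounded Memory\\
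and a Common Clock in Interdependent Random Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several agents repeatedly play a finite interdependent game with random utilities in $[0,1]$.
Each observes only its own action, its own utility and the round number, and none knows how many agents there are.
We give a single rule in which each agent stores a bounded number of bits and of its own actions, and under which the benchmark actions almost surely settle on a pure Nash equilibrium of maximal welfare whenever a pure equilibrium exists.
With a suitable schedule, the probability of not having settled at a large time $t$ is at most $\exp(-\sqrt t/\operatorname{polylog}t)$.
With another, the expected number of rounds spent off target is eventually at most $g(t)\log t$, for any prescribed $g$ increasing to infinity.
The first rate is optimal for bounded memory up to the logarithmic factor, and no rule of any memory achieves $O(\log t)$ such rounds in all these games.
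More generally, for $\mu\ge0$, $\beta>0$ and $0<\gamma\le1$, one rule with $O(t^\mu)$ states per agent can have error eventually at most $\exp(-t^\beta)$ and regret $O(t^\gamma)$ in all these games if and only if $\beta<\min\{\gamma,(1+\mu)/2\}$.
The upper bounds are asymptotic, and the clock is not counted as memory.
\end{abstract}

\section{Introduction}

In completely uncoupled learning, an agent sees neither the actions nor the utilities of the others.
Trial and error learning \cite{Young,PY} nevertheless selects efficient equilibria of deterministic games, and a related rule selects welfare maximizers \cite{MYP}.
Part of the appeal of these rules is that an agent remembers very little.

Taupin, Leturc and Le Martret \cite{TLL} refine trial and error learning into a rule called ITEL, and extend it to random utilities under the name RITEL.
Noise has a cost in their construction.
RITEL rounds utilities to bins of width $\delta$ and averages them over about $\delta^{-2}\log(1/\epsilon)$ rounds, where $\epsilon$ is the perturbation factor.
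Its guarantee is exact only if $\delta$ is small for the game at hand, and its memory grows with the accuracy sought.
The same authors also let $\epsilon$ decrease with time, as in simulated annealing \cite{Catoni,Trouve}.
That analysis covers only deterministic games and gives an error that is polynomial in the horizon.

A cooling schedule is one way of letting the policies depend on time.
This paper asks what can be achieved in random games when any dependence on time is allowed.

\subsection{Problem Setup}

A \emph{random game} has a finite set $I$ of $n\ge2$ agents, and agent $i$ has actions $\{1,\dots,k_i\}$.
We write $K=\prod_ik_i$ for the number of action profiles.
In each round the agents simultaneously choose a profile $\ba$.
Given $\ba$ and the past, a utility vector is drawn from a law on $[0,1]^I$ that depends only on $\ba$.
Its coordinates may be correlated or deterministic.
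The mean utility of agent $i$ is $M_i(\ba)$.
A \emph{Bernoulli game} is one where the coordinates are independent Bernoulli variables with means in $(0,1)$.
We use the interdependence assumption of \cite{Young,PY}, applied to the means.

\begin{assumption}[Interdependence]
\label{assum}
For every profile $\ba$ and every $\emptyset\ne J\subsetneq I$, there are actions $b_J$ and an agent $i\notin J$ with $M_i(b_J,a_{-J})\ne M_i(\ba)$.
\end{assumption}

The welfare of a profile and the largest gain from a unilateral deviation are
\[
W(\ba)=\sum_iM_i(\ba),\qquad S(\ba)=\max_{i,\,b_i}\big(M_i(b_i,a_{-i})-M_i(\ba)\big)\ge0 .
\]
A profile is an \emph{equilibrium} if $S(\ba)=0$.

\begin{definition}[Target]
Fix $\lambda>0$. The \emph{target} $\cT$ of a game is the set of equilibria that maximize $W$ among equilibria.
If there is no equilibrium, $\cT$ is the set of profiles that maximize $W-\lambda S$.
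\end{definition}

This is the selection made by ITEL in deterministic games when its acceptance functions are linear.
Ties are allowed. All results below also hold, with the same proofs, for the target $\cT=\arg\max W$ of \cite{MYP}.

\begin{definition}[Rule]
For each number of actions $k$, a \emph{rule} specifies state spaces $\cX_{k,t}$ for $t\ge0$, an initial distribution, and a \emph{benchmark action} attached to each state.
For each round $t$ it specifies an \emph{action policy}, which draws an action given the state, and an \emph{update policy}, which draws the next state given the state, the action played and the utility received.
Agents randomize independently.
The rule has \emph{bounded memory} if $\sup_t|\cX_{k,t}|<\infty$ for each $k$.
\end{definition}

A rule thus depends neither on the game, nor on $n$, nor on the identity of the agent.
It may depend on $t$, as a cooling schedule does.
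Let $\ba_t$ be the profile played in round $t$ and $\bla_t$ the profile of benchmarks after that round.
The \emph{error}, the \emph{regret} and the \emph{settling time} are
\[
e_t=\PP(\bla_t\notin\cT),\qquad
R_t=\sum_{s=1}^t\PP(\ba_s\notin\cT),\qquad
\tau=\inf\{t:\ \bla_s=\bla_t\in\cT\text{ for all }s\ge t\}.
\]
Note that $e_t\le\PP(\tau>t)$.
In statements about a game, ``for large $t$'' means beyond a threshold that may depend on the game.

\subsection{Paper Outline and Contributions}

Section~\ref{sec:framework} shows that agents with bounded memory can check together whether a profile is in $\cT$, in any interdependent game.
They never store or average a utility.

Section~\ref{sec:stel} uses these checks to define Scheduled Trial and Error Learning (STEL).
For a regular function $L$ between $2\log t$ and $\sqrt t/\operatorname{polylog}t$ and any $g$ increasing to infinity, STEL has bounded memory and satisfies $\PP(\tau>t)\le e^{-L(t)}$ and $R_t\le g(t)L(t)$ for large $t$ in every interdependent game (Theorem~\ref{thm:stel}).
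In \cite{TLL}, almost sure convergence is obtained only when all agents can hold the maximal benchmark utility at once.
Near-logarithmic regret without communication was obtained by Bistritz and Leshem \cite{BL} for collision games, using empirical means and counters.
Kiremitci, Donmez and Sayin \cite{KDS} obtain logarithmic regret in general games with exact utilities, when each agent broadcasts a bit in each round.

Section~\ref{sec:lower} proves two lower bounds.
A rule with error $e^{-L(t)}\to0$ in all interdependent Bernoulli games has $R_t/L(t)\to\infty$ in every nontrivial one, whatever its memory (Theorem~\ref{thm:regret}).
So, in the range covered by STEL, bounding the memory costs nothing in the asymptotic order of the regret.
It does limit the speed.
If one agent has $m$ states and its utility laws have bounded likelihood ratios, then its error cannot be below $\exp(-O(\sqrt{mt}))$ in two games that require different actions from it.
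This holds even if all other agents know the game (Theorem~\ref{thm:speed}).

Section~\ref{sec:growing} lets the memory grow polynomially and finds exactly which exponents of memory, error and regret can be achieved together in all interdependent games (Theorem~\ref{thm:exponents}).
The proofs of the upper bounds are in the appendices.

Several ideas come from the study of a single observer.
Cover \cite{Cover68,Cover69} showed that finitely many states and a clock suffice to test hypotheses and to play a two-armed bandit, by waiting for long runs.
Without a clock and with bounded likelihood ratios, the error stays bounded away from zero \cite{HC}.
For a one-bit state, independent observations and finite divergences, Tay, Tsitsiklis and Win \cite{TTW} proved an error bound $\Omega(\exp(-ct^d))$ for each $d>1/2$.
In a game, the law of an agent's observations is chosen adaptively by the others.
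Managoli and Prabhakaran \cite{MP} study observations of this kind for machines without a clock.

\section{Theoretical Framework}
\label{sec:framework}

\subsection{Procedures}

A \emph{register} of an agent holds either a bit or one of its own actions.
An agent with $k$ actions and $r$ registers has at most $(2k)^r$ states.
When every agent has a given action register, these registers together hold a profile.
One of them is the benchmark $\bla$.

A \emph{procedure} is a sequence of policies lasting a fixed number of rounds, its \emph{length}, which is the same for all $k$.
It reads its input registers, including the benchmark, without changing them.
It initializes its own working registers and writes an output for each agent.
Operations on registers between two rounds are carried out by the update policy of the earlier round.
All loops have predetermined lengths, so loop indices are functions of time and need no memory.
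Each procedure below has an integer \emph{level} $\ell\ge2$, which controls its reliability.

\subsection{Alarm, Test and Search}

\begin{proposition}
\label{prop:tools}
There are an absolute constant $C$ and procedures $\Alarm(\ell)$, $\Test(\ell)$ and $\Search(\ell)$ of length at most $\ell^C$, whose number of registers is bounded by an absolute constant, with the following property.
In every interdependent game, for all large $\ell$ and all inputs, each of the following holds with probability at least $1-e^{-\ell}$ when all agents run the procedure.
\begin{enumerate}[(i)]
\item $\Alarm$ takes one bit per agent, called its flag. If some flag is $1$, all agents output $1$. Otherwise all agents output $0$, and only $\bla$ is played.
\item $\Test$ takes a profile $\ba$. All agents output $1$ if $\ba\in\cT$, and all output $0$ otherwise.
\item $\Search$ outputs a profile that belongs to $\cT$.
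\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:tools}.
$\Alarm$ spreads flags through the utilities, in the way that discontent spreads in \cite{Young}.
$\Test$ uses alarms to poll a randomly chosen agent, which produces a public coin whose bias is proportional to a difference of welfare.
Patterns of runs then reveal the sign of the bias.

The last clause of (i) matters for the regret: agents can listen for an alarm while playing their benchmark.

\section{Bounded Memory -- STEL}
\label{sec:stel}

\subsection{Definition of STEL}

STEL alternates between playing the benchmark and reviewing it.
In trial and error learning, a watchful agent becomes discontent when a deterioration is confirmed once.
In a review, the confirmation must be repeated over many stages, and a single failure to confirm protects the agent's benchmark.
A review with parameters $h\ge2$ and $\sigma\ge1$ is described in Algorithm~\ref{alg:review}. The number $1/h$ acts as the perturbation factor.

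\begin{algorithm}[ht]
\caption{Review$(h,\sigma)$, as run by one agent}
\label{alg:review}
\begin{algorithmic}
\STATE Become watchful with probability $1/h$, and content otherwise. Set the bit $d\gets1$.
\FOR{stages $s=1,\dots,\sigma$, at level $\ell_s=h+\lceil2\log s\rceil$}
\STATE Run $\Alarm(\ell_s)$, with flag $1$ if watchful and flag $0$ if content.
\STATE If it returns $1$, run $\Test(\ell_s)$ on the benchmark. Otherwise play the benchmark for as many rounds.
\STATE If $\Test$ was run and returned $0$, become watchful. Otherwise become content and set $d\gets0$.
\ENDFOR
\IF{$d=1$}
\STATE Become discontent, run $\Search(h)$, and adopt its output as the benchmark.
\ELSE
\STATE Play the benchmark for as many rounds.
\ENDIF
\end{algorithmic}
\end{algorithm}

A function $L$ sets the desired error, and a function $g$ sets the extra factor allowed in the regret.

\begin{condition}[Schedule]
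\label{cond}
The functions $L$ and $g$ are positive and eventually non-decreasing, $g(t)\to\infty$, and for large $t$
\[
L(2t)\le2L(t),\qquad 2\log t\le L(t)\le\frac{\sqrt t}{(\log t)^{C+2}},
\]
where $C$ is the constant of Proposition~\ref{prop:tools}.
\end{condition}

\emph{Epoch} $j\ge1$ consists of the rounds in $(2^{j-1},2^j]$. For $j\ge j_0$ set
\begin{equation}
\label{eq:schedule}
h_j=\min\big\{j,\ \lfloor g(2^{j-1})^{1/(C+2)}\rfloor\big\},\qquad c_j=\lceil3h_jL(2^{j+1})\rceil ,
\end{equation}
and set $c_j=0$ for $j<j_0$.
In epoch $j\ge j_0$, STEL runs Review$(h_j,c)$ for $c=c_{j-1}+1,\dots,c_j$ in turn.
In all remaining rounds it plays the benchmark.

The reviews of epoch $j$ use levels $O(j)$, so their total length is
\[
O(c_j^2\,j^C)=O(2^j\,j^{-C-2})=o(2^j).
\]
We choose $j_0$ so that, from epoch $j_0$ on, the reviews fit in their epoch, $h_j\ge2$, and $h_j$ and $c_j$ are non-decreasing.
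This choice depends only on $L$ and $g$.

\subsection{Theoretical Analysis of STEL}

A review corrects a wrong benchmark with moderate probability and very rarely changes a correct one.
When the benchmark is correct, the agents typically return to it after the first stage.
The expected cost of the review is therefore bounded independently of its length.

\begin{lemma}
\label{lem:review}
For every interdependent game there is $h_0$ such that the following holds for Review$(h,\sigma)$, for all $h\ge h_0$ and $\sigma\ge1$, conditionally on any history before it.
\begin{enumerate}[(i)]
\item If $\bla\notin\cT$, the review ends with a benchmark in $\cT$ with probability at least $1/(2h)$.
\item If $\bla\in\cT$, the benchmark changes with probability at most $e^{-2\sigma}$.
\item If $\bla\in\cT$, then in each round the play differs from $\bla$ with probability at most $(n+1)/h$, and the expected number of such rounds is at most $4h^C$.
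\end{enumerate}
\end{lemma}

\begin{theorem}[STEL convergence]
\label{thm:stel}
There is an absolute constant $r$ such that, under Condition~\ref{cond}, STEL uses at most $(2k)^r$ states for an agent with $k$ actions.
In every random game satisfying Assumption~\ref{assum}, and from any initial states:
\begin{enumerate}[(i)]
\item $\PP(\tau>t)\le e^{-L(t)}$ for large $t$. In particular, the benchmarks converge almost surely to a profile of $\cT$.
\item $R_t\le g(t)L(t)$ for large $t$.
\item $\PP(\ba_t\in\cT)\to1$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

Both statements are proved in Appendix~\ref{app:stel}.
The smallest admissible $L$ gives near-logarithmic regret, and the largest gives error $\exp(-\sqrt t/(\log t)^{C+2})$.
Item (iii) is convergence along a single run, which \cite[Section 5]{TLL} obtains by annealing in deterministic games.

\section{Lower Bounds}
\label{sec:lower}

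\subsection{Regret}

The next bound uses the change of measure of Lai and Robbins \cite{LR}, and it is related to the trade-off between error and regret in \cite{BMS}.
The ratio diverges because the agents do not know $n$.
Embedding a game in a larger one to exploit this ignorance is an idea found in \cite{Bab}.

\begin{theorem}
\label{thm:regret}
Consider a rule with arbitrary memory, and let $G$ be an interdependent Bernoulli game in which some profile is not in the target.
\begin{enumerate}[(i)]
\item Suppose that $L(t)\to\infty$ and that $e_t\le e^{-L(t)}$ for large $t$ in every interdependent Bernoulli game. Then $R_t/L(t)\to\infty$ in $G$.
\item Suppose that the regret is $O(\sqrt t)$ in every interdependent Bernoulli game. Then $R_t/\log t\to\infty$ in $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $n$, $K$, $\cT$ and $R_t$ refer to $G$.
Fix $u^*<1$ larger than all means of $G$.
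Let $d_0$ be the largest Kullback--Leibler divergence of an individual utility law of $G$ from the Bernoulli law of mean $u^*$.

Let $G^q$ consist of $q$ independent copies of $G$ with disjoint sets of agents.
Under the rule, each copy evolves as $G$ does.
Hence the expected number of rounds up to $t$ played outside $\cT^q$ is at most $qR_t$.
There are at least $K^{q-1}\ge2^{q-1}$ profiles outside $\cT^q$.

For each such profile $\bb$, define a Bernoulli game $H_\bb$ by modifying $G^q$ as follows.
The means on $\cT^q$ are kept, and all means at $\bb$ become $u^*$.
At every other profile the means are moved slightly within $(0,u^*)$, so that the divergence of the old joint law from the new one is at most $2^{-q}$.
We choose these moves so that, for each agent, its mean at any profile outside $\cT^q$ differs from its mean at every other profile.

The target of $H_\bb$ is $\{\bb\}$, since $\bb$ is strictly best for everyone.
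To see that $H_\bb$ is interdependent, fix $\ba$ and $J$.
If $J$ contains some but not all agents of a copy, then interdependence of $G$ provides a deviation that changes an outsider's mean in $G^q$. The two means remain different in $H_\bb$.
Otherwise $J$ is a union of copies. It can then deviate to a profile $\ba'\ne\ba$ such that $\ba$ or $\ba'$ is outside $\cT^q$, and this changes the mean of every outsider.

Given $t$, choose $\bb\notin\cT^q$ whose expected number of plays in $G^q$ up to time $t$ is at most $qR_t2^{1-q}$.
By the chain rule, the divergence between the laws of the first $t$ rounds in $G^q$ and in $H_\bb$ is the sum over profiles of the expected number of plays in $G^q$ times the divergence at that profile.
Data processing then gives, for every event $E$ of these rounds,
\begin{equation}
\label{eq:kl}
\PP_{G^q}(E)\log\frac1{\PP_{H_\bb}(E)}-\log2\ \le\ \delta_qR_t,
\qquad\delta_q=q^2nd_02^{1-q}+q2^{-q}.
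\end{equation}
For fixed $q$ there are finitely many games $H_\bb$, so the hypotheses apply to all of them beyond a common time.

For (i), take $E=\{\bla_t\in\cT^q\}$.
For large $t$ we have $\PP_{G^q}(E)\ge1-qe^{-L(t)}\ge\frac12$ and $\PP_{H_\bb}(E)\le e^{-L(t)}$.
Thus \eqref{eq:kl} gives $\liminf R_t/L(t)\ge1/(2\delta_q)$, and $\delta_q\to0$ as $q\to\infty$.

For (ii), let $E$ be the event that at least half of the first $t$ rounds are played in $\cT^q$.
By Markov's inequality, $\PP_{G^q}(E)\to1$ and $\PP_{H_\bb}(E)=O(t^{-1/2})$.
The same conclusion follows with $L(t)=\frac13\log t$.
\end{proof}

\subsection{Speed}

An agent with little memory might hope to rely on the others, who could store information for it and return it through its utilities.
The next theorem shows that noise prevents this from improving the square-root rate.
It is similar in spirit to the inequality of Moore and Shannon \cite{MS} that bounds the length times the width of a relay network by its size.

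\begin{theorem}
\label{thm:speed}
Let $G$ and $H$ be random games in which agent $i$ has the same actions.
Suppose that $\nu\le\kappa\nu'$ whenever $\nu$ and $\nu'$ are laws of the utility of $i$, at any profiles of either game.
Let agent $i$ follow a rule with at most $m$ states at each time $t\le N$.
The other agents may use any strategies, depending on the game and on the whole past, including the states of $i$.
Then for every set $B$ of actions of $i$, its benchmark $\bar a_{i,N}$ after round $N$ satisfies
\[
\max\big\{\PP_G(\bar a_{i,N}\notin B),\ \PP_H(\bar a_{i,N}\in B)\big\}\ \ge\ \tfrac12\exp\Big(-\sqrt{2(\kappa-1)mN}\Big).
\]
\end{theorem}

\begin{proof}
Let $P^b_{t,x}$ be the law in $G$ of the state of $i$ after round $t$, given that its previous state is $x$ and that the others play $b$.
Let $Q^b_{t,x}$ be the corresponding law in $H$.
Both are obtained by applying the same policies to utility laws of $i$.
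Therefore $P^b_{t,x}\le\kappa Q^{b'}_{t,x}$ and $Q^{b'}_{t,x}\le\kappa P^b_{t,x}$ for all $b,b'$.

Let $\varphi_N(x)$ be $1$ if the benchmark of $x$ is outside $B$ and $0$ otherwise, and let $\psi_N=1-\varphi_N$.
Going backward in time, define
\[
\varphi_{t-1}(x)=\min_b\sum_yP^b_{t,x}(y)\varphi_t(y),\qquad
\psi_{t-1}(x)=\min_b\sum_yQ^b_{t,x}(y)\psi_t(y).
\]
For $\theta\in\mathbb R$, put $F_t(\theta)=\min_x\big(\varphi_t(x)+e^\theta\psi_t(x)\big)$.

Actions are simultaneous, so backward induction shows that $\varphi_t(x)$ and $\psi_t(x)$ are lower bounds on the two failure probabilities from state $x$ at time $t$, whatever the others do.
Let $\eta$ be the maximum in the statement.
The initial distribution is the same in both games, so
\begin{equation}
\label{eq:ends}
F_0(\theta)\le\eta(1+e^\theta)\le2\eta\max\{1,e^\theta\},\qquad F_N(\theta)\ge\min\{1,e^\theta\}.
\end{equation}

Fix a state $x$ at time $t-1$, and write $\varphi=\varphi_{t-1}(x)$ and $\psi=\psi_{t-1}(x)$.
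Let $P$ and $Q$ be laws attaining these two minima.
Averaging the inequality $F_t(\theta)\le\varphi_t(y)+e^\theta\psi_t(y)$ under $P$ gives $F_t(\theta)\le\varphi+\kappa e^\theta\psi$.
Averaging it under $Q$ gives $F_t(\theta)\le\kappa\varphi+e^\theta\psi$.
Hence
\[
F_t(\theta)\le\varphi+e^\theta\psi+(\kappa-1)\min\{\varphi,e^\theta\psi\}.
\]
In particular $F_{t-1}\ge F_t/\kappa$, so all the $F_t$ are positive and $\eta>0$.

If $\varphi\psi=0$, the last term vanishes.
Otherwise put $\theta_{t,x}=\log(\varphi/\psi)$. Then
\[
\min\{\varphi,e^\theta\psi\}\le e^{-|\theta-\theta_{t,x}|}(\varphi+e^\theta\psi).
\]
Applying this to a state that attains $F_{t-1}(\theta)$ gives
\[
\log\frac{F_t(\theta)}{F_{t-1}(\theta)}\le(\kappa-1)\sum_xe^{-|\theta-\theta_{t,x}|},
\]
where the sum is over the states for which $\theta_{t,x}$ is defined.
Summing over $t$, we find that $\log(F_N/F_0)$ is bounded above by a non-negative function of $\theta$ whose integral is at most $2(\kappa-1)mN$.

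On the other hand, \eqref{eq:ends} gives $\log(F_N/F_0)\ge\Lambda-|\theta|$, where $\Lambda=\log(1/(2\eta))$.
If $\Lambda\le0$ there is nothing to prove.
Otherwise, integrating over $[-\Lambda,\Lambda]$ gives $\Lambda^2\le2(\kappa-1)mN$.
\end{proof}

\section{Growing Memory}
\label{sec:growing}

On the scale of powers of $t$, the two bounds of Section~\ref{sec:lower} are the only obstructions.

\begin{theorem}[Achievable exponents]
\label{thm:exponents}
Let $\mu\ge0$, $\beta>0$ and $0<\gamma\le1$. The following are equivalent.
\begin{enumerate}[(a)]
\item There is a rule with finite state spaces and $|\cX_{k,t}|=O(t^\mu)$ for each $k$ such that, in every interdependent random game, $e_t\le\exp(-t^\beta)$ for large $t$ and $R_t=O(t^\gamma)$.
\item $\beta<\min\{\gamma,(1+\mu)/2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Theorem~\ref{thm:regret} gives a game with $R_t/t^\beta\to\infty$, so $\beta<\gamma$.

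Next, let $c$ be such that an agent with two actions has at most $cN^\mu$ states at all times up to $N$, for every $N\ge1$.
Let $G$ be a $2\times2$ Bernoulli game in which both agents have the same mean function, taking four distinct values close to $\frac12$.
Let $H$ be obtained from $G$ by exchanging the two actions of agent $1$.
Both games are interdependent. Each has a single target profile, and these two profiles require different actions from agent $1$.

If the means are close enough to $\frac12$, then $2(\kappa-1)c\le\frac14$ in Theorem~\ref{thm:speed}.
That theorem gives $N^\beta\le\log2+\frac12N^{(1+\mu)/2}$ for large $N$, so $\beta<(1+\mu)/2$.

The converse is proved in Appendix~\ref{app:growing}, by replacing the bit $d$ of a review with a counter.
\end{proof}

\section{Conclusion}

With a common clock, a bounded number of registers suffices to reach the selection of ITEL exactly in every interdependent random game.
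More memory does not improve the asymptotic order of the regret, and it is needed for errors $\exp(-t^\beta)$ exactly when $\beta\ge\frac12$.

The time after which the bounds of Theorem~\ref{thm:stel} hold depends on the number of profiles and on the differences between means.
It can be extremely large, and no claim is made that STEL outperforms RITEL at practical horizons.
A polylogarithmic factor also remains between Theorems~\ref{thm:stel} and~\ref{thm:speed}.

\appendix

\section{Construction of the Procedures}
\label{app:tools}

This section proves Proposition~\ref{prop:tools}.
Throughout, the game is interdependent and ``large $\ell$'' depends on the game.
A fixed game admits finitely many contents of the input registers, so the threshold can always be taken uniform over inputs.

\subsection{The Sign of a Bias}

The first lemma combines the runs of \cite{Cover69} with the amplification of \cite{MS}.

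\begin{lemma}
\label{lem:coin}
For each $\ell\ge2$ there is a Boolean function $f_\ell$ of $O(\ell^4)$ bits, computable in one pass with four bit registers and the clock, with the following property.
For each $p\in[0,1]$ and all $\ell$ large enough in terms of $p$, if the inputs are independent with mean $p$, then $f_\ell=\mathbf 1\{p>\frac12\}$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
Let $v=\lceil\log_2\ell\rceil$. Using fresh inputs for every occurrence, let
\begin{itemize}
\item $f^{(1)}$ be the AND of $v$ bits,
\item $f^{(2)}$ be the OR of $2^v$ copies of $f^{(1)}$,
\item $f^{(3)}$ be the AND of $8\ell$ copies of $f^{(2)}$,
\item $f_\ell$ be the OR of $\ell$ copies of $f^{(3)}$.
\end{itemize}
One register per layer suffices for the evaluation.

If $p\le\frac12$, then $\PP(f^{(2)}=0)\ge(1-2^{-v})^{2^v}\ge\frac14$. Hence $\PP(f_\ell=1)\le\ell(3/4)^{8\ell}\le\ell e^{-2\ell}\le e^{-\ell}$.

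If $p>\frac12$, then $\PP(f^{(2)}=0)\le\exp(-(2p)^v)\le\exp(-\ell^{\log_2(2p)})$.
A union bound gives $\PP(f^{(3)}=0)\le1/e$ for large $\ell$, and so $\PP(f_\ell=0)\le e^{-\ell}$.
\end{proof}

Utilities are turned into bits as follows.
Let $\ba^1,\dots,\ba^D$ be profiles held in registers.
Let $w_{i,1},\dots,w_{i,D}\in[-1,1]$ be weights that agent $i$ can compute from its own registers.
The agents play the $D$ profiles in order.
On receiving utility $u$ at $\ba^\rho$, agent $i$, with probability $1/\rho$, overwrites a bit register with a Bernoulli variable of mean $(1+w_{i,\rho}u)/2$.
The last index at which it overwrites is uniform, so the resulting \emph{private bit} has mean
\begin{equation}
\label{eq:bit}
\frac12+\frac1{2D}\sum_{\rho=1}^Dw_{i,\rho}M_i(\ba^\rho).
\end{equation}
Repetitions are independent.
With $D=2$ and weights $(1,-1)$, Lemma~\ref{lem:coin} therefore lets each agent decide whether $M_i(\ba^1)>M_i(\ba^2)$. We call this a \emph{comparison}.

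\subsection{The Alarm}

$\Alarm(\ell)$ copies the flags to a working register and performs $\ell^2$ sweeps.
In a sweep, each flagged agent draws an action $b_i$ uniformly, and each unflagged agent sets $b_i=\bar a_i$.
The agents then make two comparisons at level $2\ell$, one in each direction, between $\bb$ and $\bla$.
An agent that finds a strict inequality raises its flag at the end of the sweep. Flags are never lowered.
The output is the final flag.
The length is polynomial in $\ell$ and the number of registers is bounded.

For large $\ell$, the probability that some comparison is wrong is at most $2n\ell^2e^{-2\ell}$.
If no agent is flagged initially and all comparisons are right, then $\bb=\bla$ in every sweep and no flag is raised.

Suppose now that some agent is flagged initially.
While the flagged set $J$ is not $I$, Assumption~\ref{assum} shows that a sweep has conditional probability at least $1/K$ of drawing actions $b_J$ that change the mean of an agent outside $J$.
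If the comparisons are right, that agent becomes flagged.
Consider $n$ consecutive groups of $\lfloor\ell^2/n\rfloor$ sweeps.
The probability that, in some group, $J\ne I$ throughout and no such draw occurs is at most $n(1-1/K)^{\lfloor\ell^2/n\rfloor}$.
Outside this event, and if all comparisons are right, every agent ends flagged.

The two failure probabilities sum to at most $e^{-\ell}$ for large $\ell$. This proves Proposition~\ref{prop:tools}(i).

\subsection{Testable Predicates}

A \emph{predicate} is a statement about the game and the input registers of the agents.
It is \emph{testable} if there are procedures indexed by $\ell\ge2$, of length polynomial in $\ell$ and with a number of registers independent of $\ell$, such that the following holds.
In each interdependent game, for large $\ell$ and every input, all agents output the truth value with probability at least $1-e^{-\ell}$.

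\begin{lemma}
\label{lem:closure}
The following predicates are testable.
\begin{enumerate}[(i)]
\item The statement that the registers of at least one agent satisfy a given condition.
\item The inequality $\sum_i\sum_\rho w_{i,\rho}M_i(\ba^\rho)>0$, with profiles and weights as in \eqref{eq:bit}.
\item Any Boolean combination of finitely many testable predicates.
\item The statement that some assignment $\by$ of one further register per agent makes a given testable predicate true.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i).} Run $\Alarm$, each agent using the condition as its flag.

\medskip\noindent\textbf{(ii).}
A \emph{poll} has three steps, and all its alarms are at level $2\ell$.
\begin{itemize}
\item Each agent generates a private bit as in \eqref{eq:bit}.
\item The agents hold an election by coin tossing, as in \cite{Prodinger}. All start as candidates, and the following is repeated $3\ell$ times. Every candidate tosses a fair coin, and an alarm is run in which the candidates with heads are flagged. A candidate with tails withdraws if its output is $1$.
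\item A last alarm is run, in which the remaining candidates whose private bit is $1$ are flagged. Its output is the result of the poll.
\end{itemize}

For the analysis, give each agent an infinite sequence of fair coins in each poll.
Call the agent with the lexicographically largest sequence the winner.
The winner is uniform on $I$ and independent of the private bits.
Thus the winners' private bits in successive polls are independent, with mean
\[
p=\frac12+\frac1{2Dn}\sum_i\sum_\rho w_{i,\rho}M_i(\ba^\rho).
\]
This does not require the utilities of different agents to be independent.

Suppose that the alarms of a poll are right and that the agents' first $3\ell$ coins form distinct words.
Then the winner is the only remaining candidate, and every agent obtains the winner's bit.
These conditions fail with probability at most $(3\ell+1)e^{-2\ell}+n^22^{-3\ell}\le(3\ell+1+n^2)e^{-2\ell}$.

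Each agent applies $f_{2\ell}$ to the results of $O(\ell^4)$ polls.
By Lemma~\ref{lem:coin} and a union bound, the total error is at most $e^{-2\ell}$ times a polynomial in $\ell$ and $n$.
This is at most $e^{-\ell}$ for large $\ell$.

\medskip\noindent\textbf{(iii).} Test each predicate at level $2\ell$ and combine the outputs locally.

\medskip\noindent\textbf{(iv).}
Draw $\by$ uniformly $\ell^2$ times, test each draw at level $2\ell$, and output the OR of the results.
There are at most $K'=\max\{K,2^n\}$ assignments.
So the error is at most $\ell^2e^{-2\ell}+(1-1/K')^{\ell^2}$, which is at most $e^{-\ell}$ for large $\ell$.

\medskip
In each case successive calls reuse the same working registers, and the length remains polynomial.
\end{proof}

By (iii) and (iv), universal quantifiers are also allowed.
Let $\ba\sim\bb$ mean that $\ba$ and $\bb$ differ in at most one coordinate.
This predicate is testable, because it fails exactly when there are bits $(y_i)$ such that some agent has $a_i\ne b_i$ and $y_i=0$, and some agent has $a_i\ne b_i$ and $y_i=1$.
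Put
\[
\Delta(\ba,\bb)=\sum_i\mathbf 1\{a_i\ne b_i\}\big(M_i(\bb)-M_i(\ba)\big),
\]
so that $S(\ba)=\max_{\ba'\sim\ba}\Delta(\ba,\ba')$.
A profile $\ba$ is an equilibrium exactly when no $\ba'\sim\ba$ has $\Delta(\ba,\ba')>0$. This is testable.

Let $V=W-\lambda S$. The inequality $V(\ba)\ge V(\bb)$ is equivalent to
\[
\forall\,\ba'\sim\ba\quad\exists\,\bb'\sim\bb:\qquad
W(\ba)-\lambda\Delta(\ba,\ba')\ \ge\ W(\bb)-\lambda\Delta(\bb,\bb').
\]
After division by $1+\lambda$, the inner inequality is the negation of one of type (ii). So $V(\ba)\ge V(\bb)$ is testable.

Order the profiles by placing equilibria above the others, and then by $V$ within each of the two classes.
Since $V=W$ on equilibria, $\ba\in\cT$ holds exactly when no profile is strictly above $\ba$.
This predicate is testable, which defines $\Test$ and proves Proposition~\ref{prop:tools}(ii).
For the target $\arg\max W$, one tests instead that no $\bb$ has $W(\bb)>W(\ba)$.

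Finally, $\Search(\ell)$ initializes its output to the benchmark, draws $\ell^2$ uniform profiles, and applies $\Test(2\ell)$ to each.
Whenever an agent obtains $1$, it copies its coordinate of the drawn profile to its output.
Since $\cT\ne\emptyset$, the output is outside $\cT$ with probability at most $\ell^2e^{-2\ell}+(1-1/K)^{\ell^2}\le e^{-\ell}$ for large $\ell$.

Lemma~\ref{lem:closure} was applied a fixed number of times, and $\lambda$ affects only the weights.
So the number of registers and the exponent $C$ are absolute constants.
This completes the proof of Proposition~\ref{prop:tools}.

\section{Proof of STEL Convergence}
\label{app:stel}

\subsection{A Single Review}

\begin{proof}[Proof of Lemma~\ref{lem:review}]
Call a stage \emph{sound} in either of the following cases.
\begin{itemize}
\item No agent is flagged at its start, all agents obtain $0$ from $\Alarm$, and only $\bla$ is played.
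\item Some agent is flagged at its start, all agents obtain $1$ from $\Alarm$, and all obtain the correct answer from $\Test$.
\end{itemize}
For large $h$, Proposition~\ref{prop:tools} shows that, given any past, stage $s$ is unsound with probability at most
\[
2e^{-\ell_s}\le\eta_s:=2e^{-h}s^{-2}.
\]
This holds even if earlier stages left the agents in disagreement, because all agents run every alarm of the review.

\medskip\noindent\textbf{(i).}
With probability at least $1/h$, some agent starts watchful.
If all stages are then sound, every agent is watchful after every stage, so all agents run $\Search$.
Since $\sum_s\eta_s\le4e^{-h}$, the review ends in $\cT$ with probability at least $(1-5e^{-h})/h$. This is at least $1/(2h)$ for large $h$.

\medskip\noindent\textbf{(ii).}
When $\bla\in\cT$, a sound stage leaves every agent content with $d=0$.
An agent can therefore become discontent only if all stages are unsound.
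This has probability at most $(2e^{-h})^\sigma$, which is at most $e^{-2\sigma}$ for large $h$.

\medskip\noindent\textbf{(iii).}
The play can differ from $\bla$ during a stage only if that stage is unsound or some agent starts it watchful.
For $s=1$, this has probability at most $\eta_1+n/h$.
For $s\ge2$, it requires stage $s-1$ or stage $s$ to be unsound, which has probability at most $10e^{-h}s^{-2}$.
During the final search, the play differs from $\bla$ with probability at most $2e^{-h}$.
All these bounds are at most $(n+1)/h$ for large $h$.

Stage $s$ lasts at most $2\ell_s^C$ rounds, with $\ell_1=h$ and $\ell_s\le h(2+\log s)$.
So the expected number of rounds in which the play differs from $\bla$ is at most
\[
2h^C+20e^{-h}h^C\sum_{s\ge2}\frac{(2+\log s)^C}{s^2}+h^C .
\]
This is at most $4h^C$ for large $h$.
\end{proof}

\subsection{The Sequence of Reviews}

\begin{proof}[Proof of Theorem~\ref{thm:stel}]
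Besides the working registers of the three procedures, an agent stores its benchmark, its mood, the bit $d$, and a bit saying whether it takes part in the current procedure.
This gives the bound on the number of states.

Since $h_j\to\infty$, there is $c^*$ such that Lemma~\ref{lem:review} applies to every review with index $c>c^*$.
Recall that review $c$ has $c$ stages.

\medskip\noindent\textbf{(i).}
Let $p_c$ be the probability that the benchmark is outside $\cT$ after review $c$.
The sequence $(h_j)$ is non-decreasing, so for $c^*<c\le c_j$,
\[
p_c\le\Big(1-\frac1{2h_j}\Big)p_{c-1}+e^{-2c}.
\]
Iterating, and using $h_j\ge2$, we get for large $j$
\[
p_{c_j}\le e^{-c_j/(2h_j)}\Big(e^{c^*}+\sum_{c\ge1}e^{-2c+c/4}\Big)\le(e^{c^*}+1)\,e^{-c_j/(2h_j)}.
\]
If $\tau>2^j$, then either the benchmark is outside $\cT$ after review $c_j$, or a later review changes a benchmark that is in $\cT$.
By \eqref{eq:schedule}, for large $j$,
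\[
\PP(\tau>2^j)\le p_{c_j}+\sum_{c>c_j}e^{-2c}\le(e^{c^*}+2)\,e^{-\frac32L(2^{j+1})}\le e^{-L(2^{j+1})}.
\]
This proves (i) for $2^j\le t\le2^{j+1}$. Since $L(t)\ge2\log t$, it also shows that $\EE\tau<\infty$.

\medskip\noindent\textbf{(ii).}
Let $2^j<t\le2^{j+1}$.
At most $\tau$ rounds start with a benchmark outside $\cT$.
Any other round played outside $\cT$ belongs to a review that started with a benchmark in $\cT$.
The first $c^*$ reviews have bounded total length, so Lemma~\ref{lem:review}(iii) gives
\[
R_t\le\EE\tau+O(1)+4c_{j+1}h_{j+1}^C .
\]
For large $j$ we have $c_{j+1}\le4h_{j+1}L(2^{j+2})\le16h_{j+1}L(t)$. Therefore, for large $t$,
\[
R_t\le O(1)+64\,h_{j+1}^{C+1}L(t)\le h_{j+1}^{C+2}L(t)\le g(2^j)L(t)\le g(t)L(t).
\]

\medskip\noindent\textbf{(iii).}
For $t$ in a late epoch $j$, Lemma~\ref{lem:review}(iii) gives $\PP(\ba_t\notin\cT)\le\PP(\tau\ge t)+(n+1)/h_j$. This tends to $0$.
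\end{proof}

\section{Proof of Convergence with Growing Memory}
\label{app:growing}

This section proves that (b) implies (a) in Theorem~\ref{thm:exponents}.
Since $\beta<1$, replacing $\mu$ by $\min\{\mu,\beta\}$ preserves (b). So we assume $\mu\le\beta$.
In epoch $j$ all procedures run at level $2j$, and we set
\[
m=\lceil2^{\mu j}\rceil,\qquad\Lambda=\Lambda_j=\lceil2^{\beta(j+1)}\rceil\ge m .
\]

\subsection{A Search that Tolerates Faults}

We first make $\Search$ more reliable with a confidence counter, a device familiar from noisy computation \cite{FRPU}.
The additional difficulty is that different agents may hold different counters.

Each agent has a candidate action $y_i$, initially its benchmark, and a counter $z_i$, initially $0$.
The following step is repeated $5m$ times.
\begin{itemize}
\item Run $\Test$ on $\by$. On output $1$, increase $z_i$ by one. On output $0$, replace $z_i$ by $\max\{z_i-1,0\}$.
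\item Run $\Search$. If $z_i=0$, replace $y_i$ by the output.
\end{itemize}
A step is \emph{sound} if both procedures behave as in Proposition~\ref{prop:tools}.

\begin{lemma}
\label{lem:robust}
If all agents take part and fewer than $m$ steps are unsound, then the final $\by$ is in $\cT$.
\end{lemma}

\begin{proof}
Let $u=\max_iz_i$ and $v=\min_iz_i$.
Define $\Psi=2v-u$ if $\by\in\cT$, and $\Psi=-u-1$ otherwise.
Initially $\Psi\ge-1$, and $\Psi\ge-u-1$ at all times.

A sound step increases $\Psi$ by at least $1$.
Indeed, if $\by\in\cT$, all counters increase and $\by$ is kept.
If $\by\notin\cT$ and $u\le1$, all counters become $0$ and $\by$ moves into $\cT$, so $\Psi$ becomes $0$.
If $\by\notin\cT$ and $u\ge2$, then $u$ decreases by $1$, and the claim follows from the general lower bound on $\Psi$.

An unsound step decreases $\Psi$ by at most $4$.
Indeed, $u$ and $v$ each change by at most $1$, so the decrease is at most $3$ unless $\by$ leaves $\cT$.
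If $\by$ leaves $\cT$, some counter is now $0$, so $v\le1$ before the step.
In terms of the old $u$, the potential then goes from at most $2-u$ to at least $-u-2$.

The final value is therefore at least $-1+(4m+1)-4(m-1)>0$, which forces $\by\in\cT$.
\end{proof}

\subsection{Reviews with a Counter}

In a \emph{long review}, each agent starts with a counter at $0$, and there are $2\Lambda$ stages.
In each stage all agents run $\Alarm$, the flagged agents being those whose counter is below $m$.
Those that obtain $1$ run $\Test$ on the benchmark, and the others play their benchmark.
Each agent then increases its counter by one, up to a maximum of $m$, unless it ran $\Test$ and obtained $0$.
After the last stage, the agents whose counter is below $m$ run the search of Lemma~\ref{lem:robust} and adopt its result.
The others play their benchmark meanwhile.

Epoch $j$ consists of $\lceil\Lambda/m\rceil$ long reviews, followed by play of the benchmark.
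These reviews take
\[
O(\Lambda^2j^C/m)=O(2^{(2\beta-\mu)j}j^C)=o(2^j)
\]
rounds, since $2\beta<1+\mu$.
So they fit in all epochs from some point on. In earlier epochs the agents only play their benchmark.
The two counters are never needed at the same time and can share one register with $5m+1$ values.
The number of states at time $t$ is thus $O(t^\mu)$ for each $k$.

Define sound stages as in Appendix~\ref{app:stel}, and count search steps only when all agents take part in them.
For large $j$, each stage or step is unsound with conditional probability at most $2e^{-2j}$, and an epoch contains at most $2^{j-1}$ of them.
By a union bound over subsets, given any past, the probability that at least $x$ of the remaining ones in the epoch are unsound is at most
\begin{equation}
\label{eq:faults}
(2^je^{-2j})^x\le e^{-jx}.
\end{equation}

Suppose that a long review starts with $\bla\in\cT$.
Each sound stage increases every counter that is below $m$.
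The benchmark can therefore change only if at least $2\Lambda-m\ge\Lambda$ stages are unsound.
By \eqref{eq:faults}, this has probability at most $e^{-j\Lambda}$.

Suppose instead that it starts with $\bla\notin\cT$, and that fewer than $m$ of its stages and steps are unsound.
By induction over the stages, all counters stay below $m$ and increase only in unsound stages.
Hence all agents run the search, and it succeeds by Lemma~\ref{lem:robust}.
So the review fails to end in $\cT$ with probability at most $e^{-jm}$.

If epoch $j$ ends outside $\cT$, then either all its reviews started and ended outside $\cT$, or one of them changed a benchmark in $\cT$.
The union of these two events has probability at most $(\Lambda_j+1)e^{-j\Lambda_j}$.
Including the changes made in later epochs, we obtain for large $j$
\[
\PP(\tau>2^j)\le\sum_{j'\ge j}(\Lambda_{j'}+1)e^{-j'\Lambda_{j'}}\le e^{-\Lambda_j}.
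\]
For $2^j\le t\le2^{j+1}$ this gives $e_t\le\PP(\tau>t)\le\exp(-t^\beta)$.

It remains to bound the regret.
Suppose that epoch $j$ starts with a benchmark in $\cT$ and has no unsound stage.
Then the play leaves the benchmark only in the first $m$ stages of each review, hence in $O(\Lambda_jj^C)$ rounds.
The complementary event has probability at most $e^{-\Lambda_{j-1}}+e^{-j}$ and costs at most $2^j$ rounds, and these contributions are summable over $j$.
Therefore $R_t=O(t^\beta(\log t)^C)$, which is $O(t^\gamma)$ because $\beta<\gamma$.
This completes the proof of Theorem~\ref{thm:exponents}.

\end{document}
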